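# On a random number of switches between independent sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observed sequence is pieced together from independent stationary sources. The source is replaced at a random number of random moments, with mean spacing $1/q$. We study, as $q\to0$, the maximal probability of detecting all these moments with precision $d$. In the main case all sources are Gaussian with the same law and memory parameter $\delta$, so a switch only breaks the dependence between past and future. A phase transition occurs, governed by $\Lambda=\pi^{-1}\delta\tan\pi\delta-\delta^2/2$. If $\Lambda<1$, no precision $o(1/q)$ is attainable, and the switches cannot even be counted afterwards. If $\Lambda\ge1$, all of them can be detected, and the best precision is $q^{-1/\Lambda+o(1)}$. We find the limiting optimal probability in each phase and at the critical point. It follows that two independent fractional Brownian motions joined at a uniform random time have a law singular to that of fractional Brownian motion exactly when $|H-1/2|\ge0.4582\ldots$. The underlying inequality also solves the one-switch problem, up to a bounded shift of a threshold, for any two different ergodic sources.

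## 1. Introduction

A sequence $X$ is observed one term at a time. Its terms come from independent stationary sources, and at unknown moments $\theta_1<\theta_2<\dots$ the current source is replaced by the next one. The number of replacements is also unknown. We ask how precisely they can be detected.

Such records arise when a sensor, a traffic flow or a tracked particle is exchanged for another. The new source may be of the same type as the old one. Then all segments have the same law, and the only evidence of a disorder is that the future has forgotten the past.

The Bayesian disorder problem is due to Shiryaev [14], and the probability maximizing criterion to Bojdecki [3]; see Tajer and Heydari [16] for recent work. Yoshida [18] and Szajowski [15] treated two disorders in Markov sequences, the latter with a random number of segments. In [15] each segment continues from the last state of the preceding one, and switching between independent Markov sequences is left as an open problem. We take up this problem for rare disorders and for sources that need not be Markov.

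The asymptotic theory for dependent data, developed by Lai [8] and by Tartakovsky and Veeravalli [17], assumes linear growth of the log-likelihood ratio. Liang, Tartakovsky and Veeravalli [10] allow nonlinear growth, but their condition (11) excludes logarithmic growth. That is the growth produced by a switch between two copies of a long-memory sequence. Bardet and Kammoun [1] and Bibinger [2] study changes in the parameters of such sequences, whereas here no parameter changes. Norros and Saksman [12] estimate the mutual information between separated pieces of fractional Brownian motion. The closest precedent known to us is the work of Davis and Monroe [4]. They showed that the detectability of a randomly started square-root drift in Brownian motion depends on its coefficient.

The problems are formulated in Section 2. Section 3 proves a general upper bound on the probability of detection, and Section 4 applies it to one switch (see Theorem 4.2). The main results, Theorems 5.3–5.5, establish the phase transition described in the abstract. Its critical Hurst indices are approximately $0.042$ and $0.958$. The usual change-of-measure bound excludes only precisions below $q^{-1/(1+\Lambda)}$ and shows no transition.

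Several ideas are borrowed. Section 3 views all candidate positions from the true one, as in the size-biasing method of Lyons, Pemantle and Peres [11], and uses a domination argument in the manner of Lenglart [9]. The threshold $\Lambda=1$ is an analogue of the degeneracy threshold in Kahane's multiplicative chaos [7]. The trace asymptotics in the Appendix are of the type proved by Kac [6].

## 2. Formulation of detection problems

Let $Y^0,Y^1,\dots$ be two-sided stationary sequences with values in a standard Borel space. Let $N$ take values in $\{0,1,\dots\}$, and let $\eta_1,\eta_2,\dots$ satisfy $\mathbf P(\eta_i=k)=q(1-q)^{k-1}$, $k\ge1$. All these objects are independent. The laws of $N$ and of the sources are known and do not depend on $q$.

Put $\theta_0=0$, $\theta_i=\eta_1+\dots+\eta_i$ for $i\le N$, and $\theta_i=\infty$ for $i>N$. We observe
$$X_n=Y^i_n\quad(\theta_i<n\le\theta_{i+1}),\qquad X_n=Y^0_n\quad(n\le0).$$
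Thus $\theta_i$ is the last moment of the old segment. Stopping times refer to $\mathcal F_n=\sigma(X_j:j\le n)$. Access to the observations before time $1$ only strengthens our upper bounds, and the rule attaining the limit in Section 5 does not use them.

Throughout, $L=\log(1/q)$, $d\ge1$ is an integer, $\mathcal N$ is a standard normal variable and $\Phi$ is its distribution function. Intervals of time are sets of integers.

### 2.1. Detection of one switch

For $N\equiv1$ write $\theta=\theta_1$ and
$$V(q,d)=\sup_\tau\mathbf P(|\tau-\theta|\le d).$$

### 2.2. Detection of all switches

A rule is now a sequence of stopping times $\tau_1\le\tau_2\le\dots\le\infty$. It must detect every switch and raise no further alarm:
$$V_N(q,d)=\sup\mathbf P\big(|\tau_i-\theta_i|\le d\text{ for all }i\le N,\ \tau_{N+1}=\infty\big).$$
If $qd$ stays away from zero, a blind guess succeeds with positive probability. We therefore consider $q\to0$ with $qd\to0$.

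### 2.3. Gaussian sources with a common law

We say that **(G)** holds if all sources are centred Gaussian with the same spectral density
$$|1-e^{i\lambda}|^{-2\delta}h(\lambda),\qquad|\delta|<\tfrac12,$$
where $h$ is even, positive and Lipschitz on the circle. This covers all stationary invertible fractional ARIMA sequences. It also covers fractional Gaussian noise with Hurst index $H=\delta+1/2$, for which $h(\lambda)$ is a multiple of $|\sin(\lambda/2)|^{2+2\delta}\sum_k|\lambda+2\pi k|^{-2-2\delta}$. Define
$$\Lambda=\frac{\delta\tan\pi\delta}{\pi}-\frac{\delta^2}2,\qquad
\sigma^2=\frac{\tan^2\pi\delta}{\pi^2}+\frac{\delta\tan^3\pi\delta}{\pi}.$$
The function $\Lambda$ increases from $0$ to $\infty$ with $|\delta|$. It equals $1$ at $|\delta|=\delta_*=0.4582\ldots$.

We distinguish three regimes as $q\to0$, and attach a number $v$ to each.

| Regime | Memory | Precision | $v$ |
|---|---|---|---|
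| I | $\Lambda<1$ | $qd\to0$ | $0$ |
| II | $\Lambda=1$ | $\log d=L-(x+o(1))\sigma\sqrt L$, $x>0$ | $2\Phi(-x)$ |
| III | $\Lambda>1$ | $\Lambda\log d=L+(x+o(1))\sigma\sqrt{L/\Lambda}$, $x\in\mathbb R$ | $\Phi(x)$ |

## 3. On some likelihood ratio processes

In this section the sources are arbitrary and $N\equiv1$. Let $Q$ be the law of $Y^0$. Let $P_k$ be the law of the sequence that follows $Y^0$ up to time $k$ and $Y^1$ afterwards, and let $E_0$ denote expectation under $P_0$. Write $(T^kX)_n=X_{n+k}$. We use two facts: $P_k=Q$ on $\mathcal F_k$, and the shift $T^k$ preserves $Q$ and carries $P_k$ to $P_0$.

Let $f_{k,n}$ and $f_{\infty,n}$ be the densities of $P_k$ and $Q$ on $\mathcal F_n$ with respect to $\mu=Q+\sum_{k\ge0}2^{-k}P_k$. Put
$$D_n=\frac{f_{\infty,n}}{f_{0,n}},\qquad S_n=-\log D_n,\qquad R_{k,n}=\sum_{j=k}^n\frac{f_{j,n}}{f_{\infty,n}}.$$
The value $+\infty$ is allowed, so no absolute continuity is assumed. Under $P_0$, the process $D$ is a nonnegative supermartingale with $D_0=1$. Also $R_{k,k+m}=R_{0,m}\circ T^k$ holds $P_k$-a.s.

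**Lemma 3.1.** *For $B\in\mathcal F_n$ and $c>0$,*
$$\sum_{k=0}^nP_k(B\cap\{R_{k,n}\le c\})\le c\,Q(B).$$

*Proof.* For each path, the indices $k$ with $\sum_{j=k}^nf_{j,n}\le cf_{\infty,n}$ form a final segment of $\{0,\dots,n\}$, possibly empty. The sum of $f_{k,n}$ over that segment is at most $cf_{\infty,n}$. Integrate over $B$. ∎

The next lemma controls $R_{0,m}$ by the single process $S$. Call positive finite adapted variables $w_0,\dots,w_d$ *weights* if $E_0\sum_{j\le d}D_j/w_j\le1$. For given weights put
$$\Psi_d=S_d+\log\max_{j\le d}w_j.$$

**Lemma 3.2.** *For any weights and any $a,c>0$,*
$$P_0\Big(\max_{m\le d}R_{0,m}>c,\ \Psi_d\le\log c-2a\Big)\le2e^{-a}.$$

*Proof.* The process $M_{j,m}=f_{j,m}/f_{0,m}$, $m\ge j$, is a nonnegative $P_0$-supermartingale. It starts from $M_{j,j}=D_j$, because $P_j=Q$ on $\mathcal F_j$. Put $M_m=\sum_{j\le m}M_{j,m}/w_j$. Then
$$R_{0,m}\le M_mD_m^{-1}\max_{j\le d}w_j.$$
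Let $\nu$ be the first $m\le d$ with $R_{0,m}>c$, and let $\nu=d$ if there is none. Optional stopping from time $j$ on the event $\{\nu\ge j\}$ gives
$$E_0M_\nu\le\sum_{j\le d}E_0(D_j/w_j)\le1.$$
Hence $P_0(M_\nu>e^a)\le e^{-a}$. Similarly $P_0(D_d>e^aD_\nu)\le e^{-a}$. Outside these two events, $R_{0,\nu}\le e^{2a+\Psi_d}$. ∎

**Lemma 3.3.** *Fix weights and $a>0$, and let $\mathcal E=\{\Psi_d>L-3a\}$. Every stopping time $\tau$ satisfies*
$$\mathbf P(|\tau-\theta|\le d,\ T^\theta X\notin\mathcal E)\le qd+3e^{-a}.$$
*In particular, $V(q,d)\le P_0(\mathcal E)+qd+3e^{-a}$.*

*Proof.* The atoms of $\theta$ are at most $q$, so
$$\mathbf P(\theta-d\le\tau<\theta)\le q\sum_kQ(k-d\le\tau<k)\le qd.$$
Take $c=e^{L-a}$. Lemma 3.1 with $B=\{\tau=n\}$ gives
$$\mathbf P(\theta\le\tau<\infty,\ R_{\theta,\tau}\le c)\le qc\sum_nQ(\tau=n)\le e^{-a}.$$
On the rest of the event, $\max_{m\le d}R_{\theta,\theta+m}>c$. Apply Lemma 3.2 to $T^\theta X$, whose law is $P_0$. ∎

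The constant weights $w_j=d+1$ give the usual change-of-measure bound, in which $S_d+\log d$ is compared with $L$. Adapted weights will remove or reduce the term $\log d$.

## 4. Detection of a new independent segment

### 4.1. Sources with different laws

Put $G_m=D_0+\dots+D_m$.

**Lemma 4.1.** *If $Y^0$ and $Y^1$ are ergodic and have different laws, then $G_\infty<\infty$, $P_0$-a.s.*

*Proof.* Choose a bounded function $u$ of finitely many coordinates $X_j$, $j\le0$, with negative mean for $Y^0$ and positive mean for $Y^1$. Define $s_n$, $n\in\mathbb Z$, by $s_0=0$ and $s_n-s_{n-1}=u(T^nX)$. By the ergodic theorem, $s_n\to+\infty$ as $n\to-\infty$ under both $Q$ and $P_0$.

Let $k_m$ be the smallest minimizer of $s_n$ over $n\le m$. It is $\mathcal F_m$-measurable. For every $k$, stationarity of $Q$ gives
$$E_0\sum_{m\ge0}D_m\mathbf 1_{\{k_m=k\}}\le\sum_{m\ge0}Q(k_m=k)=\sum_{m\ge0}Q(k_0=k-m)\le1.$$
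Under $P_0$ we also have $s_n\to+\infty$ as $n\to+\infty$. Thus $k_m$ is eventually constant, and the claim follows. ∎

**Theorem 4.2.** *Let $Y^0$ and $Y^1$ be ergodic with different laws. There is a function $\varepsilon(a)\to0$ as $a\to\infty$, depending only on these laws, such that for all $q$, $d$ and $a>0$,*
$$P_0(S_d>L+a)-e^{-a}\le V(q,d)\le P_0(S_d>L-a)+\varepsilon(a)+qd.$$

*Proof.* For the lower bound, stop at the first $n>d$ with $S_d\circ T^{n-d}>L+a$. For each $n$ this event has $Q$-probability at most $qe^{-a}$. Since $\mathbf E\theta=1/q$, an alarm before $\theta$ has probability at most $e^{-a}$. In the absence of such an alarm, $S_d\circ T^\theta>L+a$ implies $\theta\le\tau\le\theta+d$.

For the upper bound, the variables $w_j=2G_j^2$ are weights, because
$$\sum_jD_j/G_j^2\le1+\int_1^\infty y^{-2}\,dy=2.$$
Apply Lemma 3.3 with $a/4$ in place of $a$. This gives the assertion with
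$$\varepsilon(a)=3e^{-a/4}+P_0(2G_\infty^2>e^{a/4}),$$
which tends to zero by Lemma 4.1. ∎

Thus, when $qd\to0$, we have $V(q,d)\to1$ if and only if $S_d-L\to+\infty$ in $P_0$-probability. No mixing condition or growth rate is needed.

For several switches we need more than the limit of $V$. Let $q\to0$ and $qd\to0$. We say that a pair of sources has *level* $v$ if the following two conditions hold, with events depending on $q$.

**(U)** There are events $\mathcal E$ such that
$$\limsup P_0(\mathcal E)\le v,\qquad\sup_\tau\mathbf P(|\tau-\theta|\le d,\ T^\theta X\notin\mathcal E)\to0.$$

**(A)** There are *signals* $A_n\in\sigma(X_j:n-2d<j\le n)$ and events $C_k\in\sigma(X_j:|j-k|\le2d)$ such that $C_k\subset A_k\cup\dots\cup A_{k+d}$ and
$$\sup_k\sum_{k\le n<k+1/q}Q(A_n)\to0,\qquad\liminf\,\inf_kP_k(C_k)\ge v.$$

### 4.2. Gaussian sources with the same law

Assume (G). Let $\mathsf A$ and $\mathsf B$ be sets of times, with $\mathsf B$ finite and to the right of $\mathsf A$. Denote by $S[\mathsf A,\mathsf B]$ the log-density of the product of the $Q$-laws of $X_{\mathsf A}$ and $X_{\mathsf B}$ with respect to their joint $Q$-law. Put
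$$S(\ell,d)=S[(-\infty,-\ell],(0,d]],$$
so that $S_d=S(0,d)$. The mean of $S[\mathsf A,\mathsf B]$ under the product law is the lautum information of [13].

The following proposition is proved in the Appendix. Constants depend only on the spectral density, and $C_\varepsilon$ also on $\varepsilon$.

**Proposition 4.3.** *On an extension of the space with law $P_0$ there are centred variables $\Xi(J)$, indexed by bounded real intervals, with the following properties.*

1. *Disjoint intervals give independent variables. We have $\|\Xi(J)\|_4\le C\sqrt{1+|J|}$, and $\Xi(J)/\sqrt{|J|}\Rightarrow\sigma\mathcal N$ as $|J|\to\infty$. For adjacent intervals, $\|\Xi(J\cup J')-\Xi(J)-\Xi(J')\|_4\le C$.*
2. *Let $1\le\ell\le d$ and $J=(\log\ell,\log d]$. Each of $S(\ell,d)$ and $S_d-S_\ell$ has the form $\Lambda|J|+\Xi(J)+\zeta$, where $\|\zeta-E_0\zeta\|_4\le C$ and $|E_0\zeta|\le C_\varepsilon+\varepsilon\sqrt{|J|}$ for every $\varepsilon>0$. The variable $S_1$ has all moments.*
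3. *For $0\le\ell\le d$, we have $0\le E_0S(\ell,d)-E_0S[(-\ell-d,-\ell],(0,d]]\le C$.*
4. *$E_0S(\ell,d)\to0$ as $\ell/d\to\infty$.*

Let $r^*=\lfloor\log_2d\rfloor$, and choose
$$w_0=2,\qquad w_j=4(r^*-r+1)^2\,2^rD_{2^r}\quad(2^r\le j<2^{r+1},\ j\le d).$$
These are weights, since $E_0(D_j/D_{2^r})\le1$ and $1/2+\pi^2/24<1$.

**Lemma 4.4.** *For these weights, under $P_0$:*

- *if $\Lambda<1$, then $\sup_dP_0(\Psi_d-\log d>y)\to0$ as $y\to\infty$;*
- *if $\Lambda=1$, then $(\Psi_d-\log d)/\sqrt{\log d}\Rightarrow\sigma|\mathcal N|$ as $d\to\infty$;*
- *if $\Lambda>1$, then $(\Psi_d-\Lambda\log d)/\sqrt{\log d}\Rightarrow\sigma\mathcal N$ as $d\to\infty$.*

*Consequently (U) holds in regimes I–III with the corresponding $v$.*

*Proof.* Up to an error of at most $|S_1|$, the variable $\Psi_d$ equals
$$\max_{0\le r\le r^*}\big\{S_d-S_{2^r}+r\log2+\log(4(r^*-r+1)^2)\big\}.\tag{4.1}$$
Put $J_r=(r\log2,\log d]$. By Proposition 4.3, the $r$-th term minus $\log d$ is
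$$(\Lambda-1)|J_r|+\Xi(J_r)+\zeta_r+\log(4(r^*-r+1)^2).\tag{4.2}$$

Let $\Lambda<1$ and $n=r^*-r$. The mean of (4.2) is at most $C-cn$ for some $c>0$. Its fourth central moment is at most $C(1+n)^2$. For large $y$, the maximum therefore exceeds $y$ with probability at most
$$C\sum_{n\ge0}\frac{(1+n)^2}{(y+cn)^4}=O(1/y).$$

Let $\Lambda=1$. The fourth moment bound gives $\max_r|\zeta_r|=o_P(\sqrt{\log d})$. Consider $\Xi(J_r)/\sqrt{\log d}$ as a function of $r/r^*$, interpolated linearly. By Proposition 4.3(1), its finite-dimensional laws converge to those of $\sigma(B_1-B_u)$, $0\le u\le1$, where $B$ is Brownian motion. The same part gives $\|\Xi(J_r)-\Xi(J_{r'})\|_4\le C|r-r'|^{1/2}$, hence tightness in $C[0,1]$. The maximum of the limit has the law of $\sigma|\mathcal N|$.

Let $\Lambda>1$. The fourth moment argument now shows that $\sup_r(r\log2-S_{2^r})<\infty$ a.s. By (4.1), $\Psi_d=S_d+O_P(\log\log d)$, and Proposition 4.3 gives the limit.

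Finally apply Lemma 3.3. Take $a=\frac14\log(1/(qd))$ in regime I, and $a=L^{1/4}$ in regimes II and III. ∎

To attain these bounds we test for independence across gaps of several lengths. A gap of length $\ell$ loses about $\Lambda\log\ell$ units of log-likelihood, but divides the number of tests by $\ell$. At $\Lambda=1$ the two effects balance, and all lengths are needed.

**Lemma 4.5.** *Condition (A) holds in regimes I–III with the corresponding $v$. The event $C_k$ can be chosen not to depend on $X_k$.*

*Proof.* In regime I take empty events. Otherwise put $m=\lfloor d/2\rfloor$ and $a=L^{1/4}$. Fix an integer $b$, with $b=1$ in regime III, and use the gaps $\ell_i=\lceil m^{i/b}\rceil$, $0\le i<b$. For each such gap $\ell$ and each $j\in\ell\mathbb Z$, give a signal at time $j+m$ if
$$\Sigma_{j,\ell}:=S[(j-\ell-m,j-\ell],(j,j+m]]>L-\log\ell+a.\tag{4.3}$$
Each test has $Q$-probability at most $q\ell e^{-a}$. The sum in (A) is thus at most $3be^{-a}$.

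Let $C_k$ be the event that (4.3) holds for one of these gaps $\ell$, with $j$ the multiple of $\ell$ in $[k,k+\ell)$. This event does not involve $X_k$ and is measurable as required. It produces a signal in $[k,k+d]$. To estimate $P_k(C_k)$, shift $k$ to $0$, so that $0\le j<\ell$.

If $S'$ and $S''$ are the log-likelihood ratios of $P_0$ to $Q$ on nested $\sigma$-fields $\mathcal G'\subset\mathcal G''$, then $E_0e^{S'-S''}\le1$. Hence $E_0(S'-S'')^+\le1$, and
$$E_0|S''-S'|\le E_0S''-E_0S'+2.\tag{4.4}$$
Consider the four variables
$$\Sigma_{j,\ell},\quad S[(-\infty,j-\ell],(j,j+m]],\quad S[(-\infty,-\ell],(j,j+m]],\quad S(\ell,j+m).$$
Each is a log-likelihood ratio of $P_0$ to $Q$, and consecutive ones correspond to nested $\sigma$-fields. By stationarity and Proposition 4.3(3), their means are
$$E_0S(\ell,m)+O(1),\quad E_0S(\ell,m),\quad E_0S(\ell+j,m),\quad E_0S(\ell,j+m).$$
For small $q$ we have $2\ell\le m$, so all four equal $\Lambda\log(m/\ell)+o(\sqrt L)$. By (4.4) and Proposition 4.3, uniformly in $j$,
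$$\Sigma_{j,\ell}=\Lambda\log(m/\ell)+\Xi((\log\ell,\log m])+o_P(\sqrt L).$$

In regime III the only gap is $\ell=1$, and $P_k(C_k)\to\Phi(x)$.

In regime II, inequality (4.3) becomes
$$\Xi((\log\ell,\log m])>x\sigma\sqrt L+o_P(\sqrt L).$$
Hence $P_k(C_k)$ tends, uniformly in $k$, to the probability that $\max_{1\le i\le b}B_{i/b}>x$. As $b\to\infty$ this probability tends to $2\Phi(-x)$. Let $b$ grow sufficiently slowly as $q\to0$. ∎

## 5. Detection of a random number of switches

### 5.1. Reduction to one switch

We need one more condition.

**(M)** For each source and each $\varepsilon>0$, consider two blocks of length at most $2d+1$ at distance at least $\varepsilon/q$. The total variation distance between their joint law and the product of their laws tends to zero, uniformly in the blocks.

**Lemma 5.1.** *Let $q\to0$ and $qd\to0$. If (M) holds and each pair $(Y^{i-1},Y^i)$ has level $v_i$, then*
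$$V_N(q,d)\to\mathbf E\prod_{i=1}^Nv_i.$$

*Proof.* We condition on $N$. This suffices by dominated convergence, because the upper bound below holds for all rules and the rule in the lower bound does not use $N$.

For $i\le N$, let $X^{(i)}$ follow $Y^{i-1}$ up to time $\theta_i$ and $Y^i$ afterwards. Given $\theta_{i-1}$, and with time counted from $\theta_{i-1}$, this is an instance of the one-switch problem. Mark the events in (U) and (A) for this pair by a superscript $i$, and put
$$\hat E_i=\{T^{\theta_i}X^{(i)}\in\mathcal E^i\},\qquad\hat C_i=\{X^{(i)}\in C^i_{\theta_i}\}.$$

*Step 1: comparison of the events.* Apply to $X^{(i)}$ the rule that stops at the first signal $A^i_n$ with $n>\theta_{i-1}$. By (A) and the geometric tail of $\eta_i$, it stops before $\theta_i$ with probability $o(1)$. Otherwise it succeeds on $\hat C_i$. Condition (U) therefore gives $\mathbf P(\hat C_i\setminus\hat E_i)\to0$. Since
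$$\limsup\mathbf P(\hat E_i)\le v_i\le\liminf\mathbf P(\hat C_i),$$
we obtain $\mathbf P(\hat C_i\triangle\hat E_i)\to0$ and $\mathbf P(\hat C_i)\to v_i$. The lower bound in (A) is uniform in $k$. Hence the conditional probability of $\hat C_i$ given the disorder moments tends to $v_i$ in probability.

Given those moments, each source enters $\hat C_1,\dots,\hat C_N$ through at most two blocks, one at each end of its segment. All $\eta_i$, $i\le N$, exceed $\varepsilon/q$ except with probability $O(N\varepsilon)$. Using (M) and then letting $\varepsilon\to0$, we get
$$\lim\mathbf P\Big(\bigcap_{i\le N}\hat E_i\Big)=\lim\mathbf P\Big(\bigcap_{i\le N}\hat C_i\Big)=\prod_{i\le N}v_i.\tag{5.1}$$

*Step 2: upper bound.* Fix a rule and $i\le N$. Run the rule on the sequence in which all switches after $\theta_i$ are suppressed. Condition on $\theta_1,\dots,\theta_{i-1}$ and $Y^0,\dots,Y^{i-2}$. The maximum of $\theta_{i-1}$ and the $i$-th alarm is then a stopping time for $X^{(i)}$.

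If $\eta_i,\eta_{i+1}>d$, success of the original rule implies that this stopping time is within $d$ of $\theta_i$. By (U), the probability of success outside $\hat E_i$ tends to zero, uniformly over rules. Now use (5.1).

*Step 3: lower bound.* Fix $M>1$ and put $\tau_0=0$. Let $\tau_i$ be the first
$$n\in[\tau_{i-1}+2d,\ \tau_{i-1}+M/q]$$
at which $A_n^i$ occurs. If there is none, set $\tau_i$ and all later alarms equal to $\infty$.

Outside an event of probability $O(Ne^{-M})+o(1)$, the following two statements hold:

- $3d\le\eta_i\le M/q-d$ for all $i\le N$;
- for each $i\le N+1$, the source $Y^{i-1}$ itself produces no signal $A_n^i$ with $\theta_{i-1}<n\le\theta_{i-1}+d+M/q$.

Suppose also that all $\hat C_i$ occur. We show by induction that $\theta_i\le\tau_i\le\theta_i+d$. Every window examined in the $i$-th search lies after $\theta_{i-1}$, so there is no signal before $\theta_i$. The search covers $[\theta_i,\theta_i+d]$, where $\hat C_i$ supplies a signal. The same reasoning gives $\tau_{N+1}=\infty$. Use (5.1) and let $M\to\infty$. ∎

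For independent Markov chains this gives the following answer.

**Corollary 5.2.** *Let the sources be stationary Markov chains on a finite set, with strictly positive transition matrices $f^i\ne f^{i-1}$. Let $I_i$ and $s_i^2$ be the mean and the asymptotic variance per step of*
$$\sum_t\log\frac{f^i(Y^i_{t-1},Y^i_t)}{f^{i-1}(Y^i_{t-1},Y^i_t)},$$
*and assume $s_i>0$. If $q\to0$, $qd\to0$ and $(I_id-L)/(s_i\sqrt d)\to x_i\in[-\infty,\infty]$ for every $i$, then*
$$V_N(q,d)\to\mathbf E\prod_{i\le N}\Phi(x_i).$$

*Proof.* For the $i$-th pair, $S_d$ differs from the displayed sum over $1\le t\le d$ by a bounded term. The central limit theorem for Markov chains gives $P_0(S_d>L\pm L^{1/4})\to\Phi(x_i)$. The proof of Theorem 4.2 with $a=L^{1/4}$ gives (U). It also gives (A), with $A_n=\{S_d\circ T^{n-d}>L+a\}$ and $C_k=A_{k+d}$. Geometric ergodicity gives (M). ∎

### 5.2. The phase transition

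**Theorem 5.3.** *Assume (G), and let $N$ have any law. As $q\to0$,*
$$V_N(q,d)\longrightarrow
\begin{cases}
\mathbf P(N=0)&\text{in regime I},\\[2pt]
\mathbf E\,[(2\Phi(-x))^N]&\text{in regime II},\\[2pt]
\mathbf E\,[\Phi(x)^N]&\text{in regime III}.
\end{cases}$$

*Proof.* Lemmas 4.4 and 4.5 show that every pair has level $v$. Proposition 4.3(4) and Pinsker's inequality give (M). Apply Lemma 5.1. ∎

Thus for $|\delta|<\delta_*$, no rule does asymptotically better than never raising an alarm, whatever the precision $d=o(1/q)$. For $|\delta|>\delta_*$, the best precision is $q^{-1/\Lambda+o(1)}$. At $|\delta|=\delta_*$, detection is still possible, and it improves on a blind guess by a factor $e^{-c\sqrt L}$. The short-memory factor $h$ has no effect on these limits.

The same threshold decides whether the disorders can be counted retrospectively.

**Theorem 5.4.** *Assume (G) and $\mathbf P(N\ge1)>0$. Put $n=\lfloor1/q\rfloor$ and $N_q=\#\{i\ge1:\theta_i<n\}$. There are $\mathcal F_n$-measurable estimators $\hat N_q$ with $\mathbf P(\hat N_q=N_q)\to1$ if and only if $|\delta|\ge\delta_*$.*

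*Proof.* Let $\Lambda\ge1$. Theorem 5.3 and a diagonal choice give $d$ with $qd\to0$ and $V_N(q,d)\to1$. Count the alarms of a nearly optimal rule before time $n$. The probability of a disorder within $d$ of $n$ is $O(qd)$, so this count is consistent.

Let $\Lambda<1$. By Lemmas 3.2 and 4.4,
$$\varepsilon(c):=\sup_nP_0\Big(\max_{m\le n}R_{0,m}>cn\Big)\to0\qquad(c\to\infty).$$
Lemma 3.1 then gives, for all $n$ and all $B\in\mathcal F_n$,
$$\frac1n\sum_{k=0}^{n-1}P_k(B)\le c\,Q(B)+\varepsilon(c).\tag{5.2}$$
Suppose that $\hat N_q$ is consistent, and take $B=\{\hat N_q\ne0\}$. The event $\{\theta_1\ge n\}$ has probability bounded away from zero, and on it the data have law $Q$. Hence $Q(B)\to0$. By (5.2),
$$\mathbf P(B,\ N_q=1)\le q\sum_{k<n}P_k(B)\to0.$$
But $\mathbf P(N_q=1)$ is bounded away from zero, which is a contradiction. ∎

In continuous time the transition becomes a dichotomy for laws on $C[0,1]$.

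**Theorem 5.5.** *Let $B^1,B^2$ be independent fractional Brownian motions with the same Hurst index $H\in(0,1)$. Let $\vartheta$ be independent of them and uniform on $[0,1]$. The law of*
$$B^1_{t\wedge\vartheta}+B^2_{t\vee\vartheta}-B^2_\vartheta,\qquad0\le t\le1,$$
*is absolutely continuous with respect to the law of $B^1$ if $|H-1/2|<\delta_*$. It is singular with respect to that law if $|H-1/2|\ge\delta_*$.*

*Proof.* Write $P^u$ for the law given $\vartheta=u$, $\bar P=\int_0^1P^u\,du$, and $Q$ for the law of $B^1$. Increments on the grid of mesh $1/n$, multiplied by $n^H$, form fractional Gaussian noise under $Q$. Under $P^{k/n}$ they form that noise switched at time $k$.

Let $\Lambda<1$, and let $B$ depend on the path at finitely many positive dyadic times. The covariance matrix at those times is nondegenerate and continuous in $u$, so $u\mapsto P^u(B)$ is continuous. Apply (5.2) with $n=2^j$ and let $j\to\infty$. This gives
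$$\bar P(B)\le c\,Q(B)+\varepsilon(c).$$
Such events form an algebra generating the Borel $\sigma$-field, so the inequality extends to all Borel sets. If $Q(B)=0$, let $c\to\infty$ to obtain $\bar P(B)=0$.

Let $\Lambda\ge1$. Take $q=1/n$ and any $d$ in regime II or III. Apply the signals of Lemma 4.5 to the normalized increments, and let $B=\bigcup_{2d\le j\le n}A_j$. Then $Q(B)\to0$. If $(k-1)/n<u\le k/n$, all increments except the $k$-th have the same joint law as under $P_k$. Since $C_k$ does not involve that increment,
$$P^u(B)\ge P_k(C_k)\qquad(2d<k\le n-2d).$$
Thus $\liminf\bar P(B)\ge v$. The number $v$ can be taken arbitrarily close to $1$, which proves singularity. ∎

## 6. Final remarks

Section 3 uses only the two properties of $P_k$ stated at its beginning. Its bounds therefore hold in every time-homogeneous disorder model with a stationary pre-change law, including models in which the new segment continues from the last observed state.

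The results for $V_N$ concern the limit $q\to0$. We do not construct an exactly optimal rule for fixed $q$. Unknown spectral densities, singularities at several frequencies, and identically distributed non-Gaussian sources with long memory are not treated.

## Appendix. Useful relations

We prove Proposition 4.3. For operators, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ denote the Hilbert–Schmidt norm and inner product. If $\delta=0$, the kernel $k$ below vanishes and the same proof applies with $\Xi=0$.

### A.1. Dependence of the future on the past

Rescale the sources so that their innovations $\omega_t$ have variance one. Then $X_t=\sum_{j\ge0}c_j\omega_{t-j}$ under $Q$, and $X$ and $\omega$ generate the same filtration. Here
$$c(z)=\sum_jc_jz^j=(1-z)^{-\delta}\gamma(z),$$
where $\gamma$ is outer, $\gamma(0)=1$, and $|\gamma|^2$ is proportional to $h$ on the circle. By Privalov's theorem, an analytic function whose real part has Hölder boundary values of exponent $\alpha<1$ is Hölder with that exponent on the closed disc; see [5, Chapter 5]. Applied to $\log\gamma$, it shows that $\gamma$ is Hölder with exponent $3/4$ and bounded away from zero.

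Write $1/c(z)=\sum_ja_jz^j$, and put
$$Z_t=\sum_{i=0}^{t-1}a_iX_{t-i},\qquad U_s=\omega_{1-s},\qquad
K_{ts}=\sum_{i=0}^{t-1}a_ic_{t+s-1-i}\qquad(t,s\ge1).$$
The vector $(Z_1,\dots,Z_d)$ is a unit triangular transform of $(X_1,\dots,X_d)$. We have
$$Z=(\omega_t)_{t\ge1}+KU\quad\text{under }Q,\qquad Z=\omega'+KU'\quad\text{under }P_0,$$
where $\omega',U',U$ are independent standard Gaussian sequences.

Identify $\ell^2$ with the functions in $L^2(0,\infty)$ that are constant on the cells $(t-1,t]$, and extend $K$ by zero on the orthogonal complement. Pass to $L^2(\mathbb R)$ by the unitary map $F\mapsto e^{x/2}F(e^x)$. The projection $\Pi_m$ on the first $m$ coordinates, when composed with $K$, acts as multiplication by $\mathbf 1_{(-\infty,\log m]}$.

Let $\mathcal K$ be convolution with
$$k(x)=\frac{\sin\pi\delta}{\pi}\,\frac{e^{-\delta x}}{2\cosh(x/2)}.$$
This function decays exponentially. Its Fourier transform is $\sin\pi\delta/\cos\pi(\delta+i\xi)$, with squared modulus
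$$\kappa^2(\xi)=\frac{\sin^2\pi\delta}{\cosh^2\pi\xi-\sin^2\pi\delta}.$$
For an interval $J$ put $\mathcal K_J=\mathbf 1_J\mathcal K\mathbf 1_J$.

**Lemma A.1.** *The operator $K-\mathcal K_{(0,\infty)}$ is Hilbert–Schmidt. In particular, $K$ is bounded.*

*Proof.* First let $\gamma\equiv1$ and $\delta\ne0$. Then $(j+1)a_{j+1}=(j-\delta)a_j$ and $(j+1)c_{j+1}=(j+\delta)c_j$. Induction on $t$, with $t+s$ fixed, gives the first equality in
$$K_{ts}=-\frac{ta_t\,sc_s}{\delta(t+s-1)}
=\frac{\sin\pi\delta}{\pi}\,\frac{(s/t)^\delta}{t+s}\Big(1+O\Big(\frac1t+\frac1s\Big)\Big).$$
The second follows from the standard asymptotics of binomial coefficients. The leading kernel is $\mathcal K$ in the original coordinates. The first row and column of $K$ are square summable. On the remaining cells, the squared Hilbert–Schmidt error is at most
$$C\int_0^\infty\!\!\int_0^\infty k(x-y)^2(e^{-2x}+e^{-2y})\,dx\,dy<\infty.$$
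If $\gamma\equiv1$ and $\delta=0$, both operators vanish.

In general,
$$\sum_{t,s\ge1}K_{ts}z^{t-1}y^{s-1}=\frac{1-c(y)/c(z)}{z-y}.$$
Subtracting the same expression for $\gamma\equiv1$ leaves
$$\frac{(1-z)^\delta}{(1-y)^\delta}\,\frac{\gamma(z)-\gamma(y)}{\gamma(z)(z-y)}.$$
Let $z=re^{i\alpha}$ and $y=re^{i\beta}$, where $1/2\le r<1$ and $|\alpha|,|\beta|\le\pi$. The squared modulus of the last expression is at most
$$C\big(|\alpha|^{-2|\delta|}+|\beta|^{-2|\delta|}\big)\,|e^{i\alpha}-e^{i\beta}|^{-1/2}.$$
This bound is integrable and independent of $r$. By Parseval's identity the coefficients of the difference are square summable. ∎

### A.2. Trace formulae

All operators below belong to families indexed by $\ell,d,J$ and bounded in operator norm. Call a family *negligible* if it is bounded in $\|\cdot\|_2$ and, for each $\varepsilon>0$, can be approximated within $\varepsilon$ in that norm by operators of uniformly bounded rank. Write $A\equiv A'$ when $A-A'$ is negligible. This relation is preserved by sums, products and adjoints.

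The operators $\mathbf 1_{(-\infty,y]}\mathcal K\mathbf 1_{(y,\infty)}$ are translates of one Hilbert–Schmidt operator, and the same holds for the opposite corner. Together with Lemma A.1, this gives
$$\mathcal K_J\equiv\mathbf 1_J\mathcal K\equiv\mathcal K\mathbf 1_J,\qquad
\mathbf 1_JK\equiv K\mathbf 1_J\equiv\mathcal K_{J\cap(0,\infty)}.\tag{A.1}$$

Let $F$ be analytic in $\{\operatorname{Re}z>-1\}$. For nonnegative self-adjoint $A$ and $A'$,
$$AB\equiv BA'\quad\Longrightarrow\quad F(A)B\equiv BF(A').\tag{A.2}$$
Indeed, expand $F$ around a number $M$ bounding $\|A\|$ and $\|A'\|$. The radius of convergence is at least $M+1$. The family $(A-M)^jB-B(A'-M)^j$ is negligible and has Hilbert–Schmidt norm at most $CjM^{j-1}$. The resulting series converges uniformly in that norm.

**Lemma A.2.** *Let $F$ be as above, real on $[0,\infty)$, with $F(0)=0$. If $W\equiv\mathcal K_J$, then for every $\varepsilon>0$,*
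$$\Big|\operatorname{tr}F(WW^*)-\frac{|J|}{2\pi}\int_{\mathbb R}F(\kappa^2(\xi))\,d\xi\Big|\le C_\varepsilon+\varepsilon\sqrt{|J|}.$$

*Proof.* Write $F(z)=zF_1(z)$. The trace is $\langle F_1(WW^*)W,W\rangle_2$. By (A.1) and (A.2),
$$F_1(WW^*)W\equiv\mathbf 1_J\mathcal KF_1(\mathcal K^*\mathcal K),\qquad W\equiv\mathbf 1_J\mathcal K.$$
By Plancherel's theorem, the inner product of the two right-hand sides is exactly the stated integral term.

All four operators have Hilbert–Schmidt norm $O(\sqrt{1+|J|})$. Split each negligible difference into a part of bounded trace norm and a part of arbitrarily small Hilbert–Schmidt norm. These parts contribute at most $C_\varepsilon$ and $\varepsilon\sqrt{1+|J|}$, respectively. ∎

The substitution $y=\tanh\pi\xi$ gives $\int\kappa^2\,d\xi=2\delta\tan\pi\delta$. For $\delta\neq0$, the operator $(2\pi)^{-1}\tan(\pi\delta)\,\partial_\delta$ sends $\log(1+\kappa^2)$ to $\kappa^2$, and $\kappa^2$ to $\kappa^2+\kappa^4$. It follows that $\int\log(1+\kappa^2)\,d\xi=2\pi\delta^2$, and that
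$$\frac1{2\pi}\int\Big(\kappa^2-\frac12\log(1+\kappa^2)\Big)d\xi=\Lambda,\qquad
\frac1{2\pi}\int(\kappa^2+2\kappa^4)\,d\xi=\sigma^2.\tag{A.3}$$

### A.3. Proof of Proposition 4.3

Put $\Pi_0=0$ and
$$K_d=\Pi_dK,\qquad K'=K_d\Pi_\ell,\qquad K''=K_d-K',\qquad W=(I+K'K'^*)^{-1/2}K''.$$
Observing the past up to time $-\ell$ means observing $U_s$ for $s>\ell$. Under $Q$, the vector $Z^d=\Pi_dZ$ then has conditional mean $K''U$ and conditional covariance $I+K'K'^*$. Its unconditional covariance is $I+K_dK_d^*$. Hence
$$\begin{aligned}
2S(\ell,d)={}&\big\langle Z^d-K''U,\ (I+K'K'^*)^{-1}(Z^d-K''U)\big\rangle\\
&-\big\langle Z^d,\ (I+K_dK_d^*)^{-1}Z^d\big\rangle-\log\det(I+WW^*).
\end{aligned}\tag{A.4}$$
In particular $S_1$ has all moments.

*Means.* Under $P_0$, the covariance of $Z^d-K''U$ is $I+K'K'^*+2K''K''^*$. Therefore
$$E_0S(\ell,d)=\operatorname{tr}WW^*-\tfrac12\log\det(I+WW^*).\tag{A.5}$$
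This is at most $\|K''\|_2^2$, which tends to zero as $\ell/d\to\infty$ by Lemma A.1 and the decay of $k$. Part (4) follows.

Now let $1\le\ell\le d$, $J_0=(0,\log\ell]$ and $J=(\log\ell,\log d]$. By (A.1), $K'\equiv\mathcal K_{J_0}$ and $K''\equiv\mathcal K_J$. Thus $K'K'^*K''\equiv0$, and (A.2) gives $W\equiv\mathcal K_J$. Lemma A.2, (A.3) and (A.5) give the required estimate for $E_0S(\ell,d)$.

For the increment, put $\tilde K=K_d-K_\ell$ and $\tilde W=\tilde K(I+K_\ell^*K_\ell)^{-1/2}$. Since $K_d^*K_d=K_\ell^*K_\ell+\tilde K^*\tilde K$,
$$E_0(S_d-S_\ell)=\|\tilde K\|_2^2-\tfrac12\log\det(I+\tilde W\tilde W^*).$$
Again $\tilde K\equiv\tilde W\equiv\mathcal K_J$, so the same estimate holds.

*Fluctuations.* Extend $(\omega',U',U)$ to three independent white noises on $\mathbb R$. For a self-adjoint Hilbert–Schmidt operator $B$ on $L^2(\mathbb R)^3$, let $\mathcal I(B)$ be the centred quadratic form of this noise. It is linear in $B$. It has the law of $\sum_i\lambda_i(\mathcal N_i^2-1)$, where the $\lambda_i$ are the eigenvalues of $B$ and the $\mathcal N_i$ are independent. Its $L^4$ norm is at most $C\|B\|_2$.

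For Hilbert–Schmidt operators $M',M''$, put $M=M'+M''$. Form the row operators $\mathbf b=(I,M,0)$ and $\mathbf b''=(I,M,-M'')$, and define
$$2\,\mathfrak B(M',M'')=\mathbf b''^*(I+M'M'^*)^{-1}\mathbf b''-\mathbf b^*(I+MM^*)^{-1}\mathbf b.$$
The identity terms cancel, so this operator is Hilbert–Schmidt. By (A.4),
$$S(\ell,d)-E_0S(\ell,d)=\mathcal I(\mathfrak B(K',K'')).$$
The map $\mathfrak B$ preserves $\equiv$, by the resolvent identity. It respects direct sums and satisfies $\mathfrak B(M',0)=0$. Consequently
$$\mathfrak B(K',K'')\equiv\mathfrak B(\mathcal K_{J_0},\mathcal K_J)=\mathfrak B(0,\mathcal K_J).$$
Define $\Xi(J)=\mathcal I(\mathfrak B(0,\mathcal K_J))$. This proves part (2) for $S(\ell,d)$.

The variable $\Xi(J)$ depends only on the noise in $J$, which gives independence. For adjacent intervals, $\mathcal K_{J\cup J'}\equiv\mathcal K_J+\mathcal K_{J'}$, which gives additivity up to an error bounded in $L^4$. Since
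$$S_d-E_0S_d=\mathcal I(\mathfrak B(0,K_d)),\qquad K_d\equiv\mathcal K_{(0,\log d]},$$
part (2) follows for $S_d-S_\ell$ as well.

The singular value decomposition of $\mathcal K_J$ splits $\Xi(J)$ into independent terms. A singular value $s$ contributes the centred version of
$$\tfrac12\Big[(\mathcal N_1+s\mathcal N_2-s\mathcal N_3)^2-\frac{(\mathcal N_1+s\mathcal N_2)^2}{1+s^2}\Big],$$
whose variance is $s^2+2s^4$. Lemma A.2 and (A.3) give
$$\operatorname{Var}\Xi(J)=\sigma^2|J|+O(\sqrt{1+|J|}).$$
The eigenvalues of $\mathfrak B(0,\mathcal K_J)$ are uniformly bounded, so Lyapunov's theorem gives the normal limit. This proves part (1).

*A finite past.* Let $\mathsf p_{\mathsf A}$ be the orthogonal projection in $L^2(Q)$ on the closed span of $X_{\mathsf A}$. Let $u_i$ be the ordered eigenvalues of $\mathsf p_{\mathsf B}\mathsf p_{\mathsf A}\mathsf p_{\mathsf B}$ on the span of $X_{\mathsf B}$. They are the squared canonical correlations. The calculation leading to (A.5), done in canonical coordinates, shows that the mean of $S[\mathsf A,\mathsf B]$ under the product law is
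$$\sum_i\Big(\frac{u_i}{1-u_i}+\frac12\log(1-u_i)\Big).$$
The representation of $Z$ under $Q$ gives $u_i\le\|K\|^2/(1+\|K\|^2)<1$. On this range the summand is increasing and Lipschitz.

Replacing $\mathsf A=(-\infty,-\ell]$ by $\mathsf A'=(-\ell-d,-\ell]$ lowers each $u_i$ to some $u_i'$. The difference of means in part (3) therefore lies between $0$ and
$$C\operatorname{tr}\mathsf p_{\mathsf B}(\mathsf p_{\mathsf A}-\mathsf p_{\mathsf A'})\mathsf p_{\mathsf B}.$$
This trace can only increase when $\mathsf B=(0,d]$ is enlarged to $(-\ell,2d-\ell]$. For the enlarged block it is at most
$$\sum_i\log\frac{1-u_i'}{1-u_i}
=\log\frac{\det\operatorname{Cov}(X_{(0,2d]}\mid X_{(-d,0]})}{\det\operatorname{Cov}(X_{(0,2d]}\mid X_{(-\infty,0]})}
=\log\frac{\det(I+K_{3d}K_{3d}^*)}{\det(I+K_dK_d^*)}.$$
Here we used stationarity and the unit innovation variance. The last expression is at most $\|K_{3d}-K_d\|_2^2$, which is bounded by (A.1). This proves part (3). ∎
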